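# Pre-Equalized Sparse OFDM Can Be Decoded from Its Earliest Samples at the Shannon Limit above a Critical SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—Channel aware sparse transmission (CAST) writes a message into the positions of $k$ active subcarriers out of $N$ and decodes it from the first $m$ time-domain samples. We determine asymptotically how small $m$ can be when the active tones are pre-equalized to a common gain and the codebook carries $(1-o(1))\log\binom Nk$ nats. Let $R=N/k$ grow faster than every power of $\log N$, and write $\mathrm{SNR}=R^\beta$. If $\beta$ is bounded away from 2 from above and $(\beta\log\beta)^2\log R=o(k)$, then the required number of samples is $(1+o(1))\log\binom Nk/\log\mathrm{SNR}$. This is Shannon's limit to first order, and it is less than half the number of tones. It is attained by an explicit uncoded signal set with a vanishing guard band and a deterministic polynomial-time decoder, which also has a worst-case noise guarantee. For fixed $0\le\beta<2$ and $k\to\infty$, the required number is instead $kR^{(2-\beta)/3+o(1)}$. Thus $(N/k)^2$ is the critical SNR for early decoding.

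**Index Terms**—Ultra-reliable and low latency communications (URLLC), early decoding, compressed sensing, super-resolution, decision feedback.

## I. Introduction

Low-latency services leave a receiver little time to act on a control message. A conventional OFDM receiver nevertheless buffers a whole symbol before it starts to decode. To shorten this wait, Kim, Ji and Shim [1] proposed channel aware sparse transmission (CAST). As in sparse vector coding [2] and index modulation [3], a user ID is represented by a set of $k$ active subcarriers out of $N$. The distinctive feature of CAST is that this set is identified from the first $m\ll N$ samples.

The proposal is motivated by a count of $\binom Nk$ IDs and by the compressed sensing (CS) rule $m\approx ck\log N$. However, CS guarantees of this type concern randomly selected Fourier rows [4], and capacity-achieving sparse superposition codes use random dictionaries [5]. Early samples are consecutive rows, for which neighboring columns are almost parallel. The scheme analyzed in [1] therefore uses only mutually orthogonal columns, which gives up most of the IDs and requires $m\ge k$. This leaves open how long a receiver has to wait if essentially all of the $\log\binom Nk$ nats are to be delivered.

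Several earlier studies bear on this question. The theory of super-resolution [6]–[8] treats consecutive Fourier rows with unknown amplitudes and more samples than spikes. When the amplitudes are known, fewer samples can suffice. Levinson and Markel [9] showed that two exact DFT coefficients determine a binary vector of prime length, and studied stability numerically. Sarangi *et al.* [10] recovered binary spikes from fewer samples than spikes when the filter is first-order autoregressive. For a sharp band limit, Borwein and Erdélyi [11] showed that a nonzero polynomial with coefficients in $\{0,\pm1\}$ reaches modulus $\exp(-CN/m)$ on an arc of length $m/N$. For $m\le k$, this margin is exponentially small in $N/k$. To our knowledge, no earlier result gives the optimal noise exponent for $m<k/2$ consecutive samples of a sparse signal, or attains it efficiently.

The aim of this paper is to find the minimum latency and a decoder that achieves it. We assume that the base station uses its channel knowledge to pre-equalize the active tones. The samples are then power sums of $k$ points on the unit circle. Fewer than $k/2$ power sums cannot locate $k$ freely moving points. Our key observation is that, for nearly equispaced points, they do locate the point next to a known stretch of the band, with accuracy about $\mathrm{SNR}^{-m/k}$. If this is finer than the subcarrier grid, the point can be rounded to its exact position. The known stretch then grows by one, and the step can be repeated.

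We build on two classical ideas. Exponentiating power sums to obtain a locator polynomial is the basis of BCH decoding [12] and of the Markov moment problem [13]. Trading gain in one band for attenuation in another is the principle of Szegő's prediction theory [14] and of decision-feedback bounds for intersymbol interference [15]. Here the prediction is applied to the locator polynomial. This makes the number of tones, instead of the number of subcarriers, govern the noise exponent.

Our contributions are the following. The asymptotic statements assume $\log\log N=o(\log R)$, where $R=N/k$ and $\mathrm{SNR}=R^\beta$.

- We give an explicit codebook and a decoder using $O(km^2+Nm)$ arithmetic operations. With a sufficient guard band, it recovers every codeword under arbitrary noise below an explicit level (Theorem 1).
- For $\liminf\beta>2$ and $(\beta\log\beta)^2\log R=o(k)$, we show that $(1+o(1))k/\beta$ samples are necessary and sufficient at full rate (Theorem 2(i)). The range extends from $m\approx k/2$ down to about $\sqrt{k\log R}\,\log k$.
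- For fixed $0\le\beta<2$ and $k\to\infty$, we show that the requirement is $kR^{(2-\beta)/3+o(1)}$ samples (Theorem 2(ii)).

Section II formulates the problem. Section III presents the encoder, the decoder and their analysis. Section IV discusses the results, and Section V concludes. Technical proofs are in the appendices.

We write $e(x)=\exp(2\pi\mathrm ix)$, and $\|x\|$ is the distance from a real $x$ to the nearest integer. Logarithms are natural. For a function $f$ analytic on the closed unit disc, $f_l$ is its $l$-th Taylor coefficient and $\|f\|_\infty$ is its maximum modulus. We use Bernstein's inequality $\|P'\|_\infty\le(\deg P)\|P\|_\infty$ for polynomials. For a function on an interval or a finite sequence, $\|\cdot\|_V$ is the supremum of the modulus plus the total variation. The positive constants $c,C$ and those in $O(\cdot)$ depend at most on the accuracy parameters $\varepsilon,\eta$, unless stated otherwise.

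## II. Buffering Latency in Early Decoding

Let $\Omega\subset\{0,\dots,N-1\}$ be the set of $k$ active subcarriers, and let $h_t$ be the channel response on subcarrier $t$. The base station knows $h_t$ by reciprocity and sends a symbol proportional to $e(t/N)/h_t$ on each $t\in\Omega$. After removal of the cyclic prefix, the first $m$ samples are

$$
y_l=\sum_{t\in\Omega}e(lt/N)+w_l,\qquad l=1,\dots,m. \tag{1}
$$

The buffering latency is $m$ sampling periods. In the Gaussian model, the $w_l$ are independent $\mathcal{CN}(0,\sigma^2)$ variables. The received power averaged over the symbol is $k$, so we put

$$
\mathrm{SNR}=k/\sigma^2=R^\beta,\qquad R=N/k .
$$

In asymptotic statements, $N\to\infty$ and $k,m,\beta$ may depend on $N$. We assume

$$
k\to\infty,\qquad \log\log N=o(\log R). \tag{2}
$$

For example, (2) holds for $k=\lfloor N^\theta\rfloor$ with any $0<\theta<1$. A codebook $\mathcal C$ is a family of $k$-element supports. We call it *full-rate* if

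$$
\log|\mathcal C|=(1-o(1))\log\binom Nk=(1+o(1))\,k\log R .
$$

By Shannon's converse, a code of this size with arbitrary waveforms of power $k$ per sample needs $m\log(1+\mathrm{SNR})\ge(1-o(1))k\log R$. The benchmark for the latency is therefore $k/\beta$ samples.

## III. Sparse Transmission with Successive Early Decoding

### A. Encoding Operation

Choose a guard length $g$, and put $n=k+g$ and $B=N/n$. The number $B$ need not be an integer. We divide the band into $n$ sub-bands of width $B$ and leave the last $g$ empty. For $0\le j<k$, define the set of allowed offsets

$$
\mathcal D_j=\{t/B-j:\ t\in\mathbb Z,\ 0<t/B-j\le 1/\log n\}.
$$

A codeword is an arbitrary choice of $d_j\in\mathcal D_j$ for each $j$. It activates the subcarriers $t_j=B(j+d_j)$. We denote this codebook by $\mathcal C(N,k,g)$. It has no parity constraints, and

$$
|\mathcal C(N,k,g)|\ge\lfloor B/\log n\rfloor^k .
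$$

Under (2), it is full-rate whenever $g=o(k)$.

The selection can be channel aware, as in [1]. If a user takes the strongest allowed subcarrier of each sub-band, then under i.i.d. Rayleigh fading its ID is uniform on the codebook. Under (2) and with $g\le k$, all selected gains exceed one with probability tending to one. On that event, pre-equalization needs no extra power.

### B. Decoding Process

Fix $0<\varepsilon<1$, and let $1\le m<n/2$ and $B\ge3$. The decoder uses the parameters

$$
\alpha=\frac{2m}{n},\quad \Lambda=\log\frac2\alpha,\quad \eta=\frac{\varepsilon}{20},\quad a=(1-4\eta)\alpha,\quad \lambda=\frac{(1+\eta)\log B}{a},\quad \delta=B^{-(1+\varepsilon)/\alpha}.
$$

Since $(1+\eta)^2\le(1+\varepsilon)(1-4\eta)$, they satisfy

$$
e^{-a\lambda}=B^{-1-\eta},\qquad \delta\le e^{-(1+\eta)\lambda},\qquad 1\le\lambda\alpha\le2\log B. \tag{3}
$$

We need a smoothing kernel and a prediction filter.

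**Lemma 1.** *For $0<\rho\le1/2$ and an integer $r\ge2$, there is an even trigonometric polynomial $\kappa\ge0$ on $\mathbb R/\mathbb Z$, of degree at most $2r/\rho$, such that*

$$
\int\kappa=1,\qquad \int_{\|y\|\ge\rho}\frac{\|y\|}{\rho}\,\kappa(y)\,dy\le e^{-r}.
$$

**Proposition 1.** *There is an integer $1\le L\le C\lambda\Lambda^2/\alpha$ such that, for every $0<d<1$, there is an explicit function*

$$
\gamma_d(\theta)=e^{-\mathrm id\theta}-\sum_{\nu=1}^{L}c_\nu(d)e^{-\mathrm i\nu\theta},\qquad 0\le\theta\le2\pi,
$$

*with the following properties. Put $\Gamma=L^3e^{(1-a)\lambda}$ and $\Delta=\lambda\alpha\Lambda^2e^{-a\lambda}$.*

*(a) $\gamma_d(2\pi-\theta)=e(-d)\overline{\gamma_d(\theta)}$.*

*(b) $|\gamma_d|$, $|\gamma_d'|$ and $|\gamma_d''|$ are at most $C\Gamma$.*

*(c) On $[\pi\alpha,2\pi-\pi\alpha]$, we have $\gamma_d=\gamma_{d,1}+e^{-\mathrm iL\theta}\gamma_{d,2}$ with $\|\gamma_{d,1}\|_V+\|\gamma_{d,2}\|_V\le C\Delta$.*

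*Proof:* See Appendix A for both statements. ∎

Put $\ell=\lceil\delta n\rceil$, $r=\lceil\log(1/\delta)\rceil$ and $G=\lceil12r/\alpha\rceil$. We require $g\ge\max(L,G)$. Let $\kappa_l$ be the Fourier coefficients of the kernel in Lemma 1 with this $r$ and with $\rho=G/(3n)$. Its degree is at most $6rn/G\le m$. Finally, put $y_0=G/(2n)$ and $\theta_l=2\pi l/n$.

---

**Algorithm 1: Successive early decoding**

**Input:** $y_1,\dots,y_m$. For $j=k-1,k-2,\dots,0$, perform the following steps.

1. **(Feedback)** Remove the decided tones, and insert a virtual tone at offset zero in every decided or guard sub-band:
$$
\hat p_l=e(-lj/n)\Big[y_l-\sum_{i=j+1}^{k-1}e\big(l(i+\hat d_i)/n\big)+\sum_{i=j+1}^{n-1}e(li/n)\Big].
$$
2. **(Locator coefficients)** Set $\hat F_l=-\hat p_l/\max(l,\ell)$ and $\hat q_0=1$. For $1\le l\le m$, compute
$$
\hat q_l=\frac1l\sum_{i=1}^l i\hat F_i\,\hat q_{l-i}.
$$
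3. **(Phase estimation)** Set
$$
\hat\chi=-\exp\Big(2\mathrm i\,\mathrm{Im}\sum_{l=1}^m\hat F_l\,\kappa_l\,e(-ly_0)\Big).
$$
4. **(Identification)** For $d\in\mathcal D_j$, compute
$$
\hat S(d)=\sum_{l=0}^m\hat q_l\gamma_d(\theta_l),\qquad T(d)=\hat S(d)+\hat\chi\,e(-d)\overline{\hat S(d)},
$$
and let $\hat d_j$ minimize $|T(d)|$.

**Output:** $\hat\Omega=\{B(j+\hat d_j):0\le j<k\}$.

---

The numbers $\kappa_l$ and $\gamma_d(\theta_l)$ do not depend on the received signal and are tabulated in advance. The bracket in Step 1 can be updated recursively. Hence the algorithm uses $O(km^2+Nm)$ arithmetic operations and elementary function evaluations.

### C. Performance Analysis

Consider iteration $j$, and suppose that the earlier decisions are correct. Relabel the sub-bands cyclically so that the current one has index 0. Then

$$
\hat p_l=p_l+e(-lj/n)w_l,\qquad p_l=\sum_{\nu=0}^{n-1}e\big(l(\nu+x_\nu)/n\big),
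$$

where

$$
x_0=d_j,\qquad x_1=\dots=x_g=0,\qquad 0\le x_\nu\le1/\log n. \tag{4}
$$

Define the locator polynomial

$$
Q(z)=\prod_{\nu=0}^{n-1}\Big(1-z\,e\big((\nu+x_\nu)/n\big)\Big)=\sum_{l=0}^nq_lz^l,
$$

and put $\chi=q_n$. The roots lie on the unit circle, so $q_{n-l}=\chi\overline{q_l}$. The Taylor polynomial of $\log Q$ of degree $m$ is $F(z)=-\sum_{l=1}^mp_lz^l/l$. Put

$$
\hat F(z)=\sum_{l=1}^m\hat F_lz^l,\qquad E=\hat F-F .
$$

Step 2 computes the coefficients of $e^{\hat F}$ up to degree $m$. These are also the coefficients of $Qe^E$ up to degree $m$.

We measure the noise by the norm

$$
\|\mathbf w\|_*=\max_{1\le i\le m}\ \max_{|z|=1}\Big|\sum_{l=1}^iw_lz^l\Big|,
$$

which is unchanged by the rotation in Step 1. The next two propositions control $Q$ and the effect of the noise.

**Proposition 2.** *If $\log n\ge4$, then $\|Q\|_\infty\le C$, and $|Q(e(-d/n))|\ge c|d-x_0|$ for $0\le d\le1/4$.*

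**Proposition 3.** *If $\log n\ge4$, $G\le g$, $\ell\le m$ and $\|\mathbf w\|_*\le\delta n$, then*

$$
\|E\|_\infty\le C,\qquad \|E'\|_\infty\le C\delta n,\qquad \big|\hat\chi-\chi e^{2\mathrm i\,\mathrm{Im}E(1)}\big|\le C\delta G .
$$

*Proof:* See Appendix B for both statements. ∎

Combining Propositions 1–3 gives the worst-case guarantee.

**Theorem 1.** *For every $0<\varepsilon<1$ there is a constant $C_0$ with the following property. Let $n=k+g\le N$ and $B=N/n$, and suppose that*

$$
1\le m<\frac n2,\qquad B\ge(\log N)^{C_0},\qquad g\ge C_0\Big(\frac nm\log\frac nm\Big)^2\log B .
$$

*Then Algorithm 1 recovers every $\Omega\in\mathcal C(N,k,g)$ from (1), for every noise vector satisfying*

$$
\|\mathbf w\|_*\le n\,B^{-(1+\varepsilon)n/(2m)} . \tag{5}
$$

*Under Gaussian noise, the error probability of every codeword is at most*

$$
8m^2\exp\Big(-\tfrac14\,\mathrm{SNR}\cdot B^{-(1+\varepsilon)n/m}\Big). \tag{6}
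$$

*Proof:* Since $N\ge3$, taking $C_0$ large makes $B$ and $n$ as large as needed. By (3), it also ensures $g\ge\max(L,G)$ and $\delta\le\alpha/2$, so that $\ell\le m$. Condition (5) says $\|\mathbf w\|_*\le\delta n$. By induction, it suffices to show that $\hat d_j=d_j$ when the earlier decisions are correct.

We use one standard estimate. The Dirichlet kernel of order at most $n$ has $L^1$ norm $O(\log n)$. Hence the Taylor partial sums of $f$ up to order $n$ are bounded on the circle by $C\|f\|_\infty\log n$. Summation by parts gives

$$
\Big|\sum_{l\in I}f_lz^lu_l\Big|\le C\,\|f\|_\infty\|u\|_V\log n \tag{7}
$$

for every $|z|=1$, every interval of integers $I\subset[0,n]$, and every sequence $u$ on $I$.

*1) The unobserved coefficients are negligible.* By (4), $Q(e(-\nu/n))=0$ for $1\le\nu\le L$. Therefore

$$
Q(e(-d/n))=\sum_{l=0}^nq_l\gamma_d(\theta_l).
$$

Let $S(d)$ be the part of this sum with $l\le m$. By Proposition 1(a) and $q_{n-l}=\chi\overline{q_l}$, the part with $l\ge n-m$ equals $\chi e(-d)\overline{S(d)}$. To the remaining part we apply Proposition 1(c) and (7), with $f=Q$ and with $z=1$ and $z=e(-L/n)$. This gives

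$$
Q(e(-d/n))=S(d)+\chi e(-d)\overline{S(d)}+O(\Delta\log n). \tag{8}
$$

Also, (7) and Proposition 1(b) give $|S(d)|\le C\Gamma\log n$.

*2) The noise acts almost as a constant factor.* Put $\omega=e^{E(1)}$ and $f=Q\,(e^E-\omega)$. Then $c\le|\omega|\le C$, and $f_l=\hat q_l-\omega q_l$ for $l\le m$. Since $f(1)=0$, we can write $f=(1-z)\tilde f$, where $\tilde f_l=f_0+\dots+f_l$. Propositions 2 and 3 give

$$
\|f\|_\infty\le C,\qquad\|\tilde f\|_\infty\le C\delta n .
$$

With $u_l=\gamma_d(\theta_l)-\gamma_d(\theta_{l+1})$, summation by parts yields

$$
\hat S(d)-\omega S(d)=\sum_{l=0}^{m-1}\tilde f_lu_l+\tilde f_m\gamma_d(\pi\alpha).
$$

Proposition 1(b) gives $\|u\|_V\le C\Gamma/n$, so the sum is $O(\delta\Gamma\log n)$ by (7). The number $\tilde f_m$ is a partial sum of $f$ and is $O(\log n)$. By Proposition 1(c), the last term is therefore $O(\Delta\log n)$.

*3) The decision is correct.* Proposition 3 states that $\hat\chi=\chi\omega/\overline\omega+O(\delta G)$. Together with (8) and Part 2, this gives

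$$
T(d)=\omega\,Q(e(-d/n))+O\big((\Delta+\delta G\Gamma)\log n\big). \tag{9}
$$

Since $1/\alpha\le\lambda$, we have $L\le C\lambda^4$ and $G\le C\lambda^2$. Thus (3) implies

$$
\delta G\Gamma\le C\lambda^{14}e^{-\eta\lambda}e^{-a\lambda}\le CB^{-1-\eta}.
$$

Moreover $\Lambda\le\log n$, so $\Delta\le2B^{-1-\eta}\log^3N$. If $C_0\ge8/\eta$, the error in (9) is $O(B^{-1-\eta/2})$.

The main term in (9) vanishes at $d=d_j$. Every other candidate differs from $d_j$ by at least $1/B$, so its main term has modulus at least $c/B$ by Proposition 2. For large $B$, the unique minimizer is $d_j$.

*4) Gaussian noise.* By Bernstein's inequality, the maximum modulus of a polynomial of degree at most $m$ is at most twice its maximum over $8m$ equispaced points of the circle. Each partial sum in $\|\mathbf w\|_*$ is complex Gaussian with variance at most $m\sigma^2$. Hence

$$
\mathrm P(\|\mathbf w\|_*>\delta n)\le8m^2\exp\Big(-\frac{\delta^2n^2}{4m\sigma^2}\Big).
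$$

Since $n^2\ge mk$, this implies (6). ∎

We next treat lower SNR and the converse.

**Proposition 4.** *Assume (2), and fix $0\le\beta<2$ and $0<\varepsilon<1/3$. For $g\le k$, the codebook $\mathcal C(N,k,g)$ can be decoded from $m=\lceil kR^{(2-\beta)/3+\varepsilon}\rceil$ samples in $O(Nm)$ operations, with maximal error probability tending to zero.*

*Proof:* See Appendix C. ∎

**Proposition 5.** *Assume (2). Suppose that some full-rate codebook and some decoder for the Gaussian model (1) have average error probability tending to zero.*

*(a) If $\beta\ge2$, then $m\ge(1-o(1))k/\beta$.*

*(b) If $0\le\beta<2$ is fixed, then $m\ge kR^{(2-\beta)/3-o(1)}$.*

*Proof:* See Appendix D. ∎

We can now state the minimum latency. We say that $m$ samples are *sufficient* if a full-rate codebook $\mathcal C(N,k,g)$ can be decoded from them in $O(km^2+Nm)$ operations with vanishing maximal error probability. They are *insufficient* if no full-rate codebook and no decoder achieve vanishing average error probability.

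**Theorem 2.** *Consider the Gaussian model (1) under (2), with $\mathrm{SNR}=R^\beta$. Fix $0<\varepsilon<1/3$.*

*(i) Suppose that $\liminf\beta>2$ and $(\beta\log\beta)^2\log R=o(k)$. Then $\lceil(1+\varepsilon)k/\beta\rceil$ samples are sufficient, and $\lfloor(1-\varepsilon)k/\beta\rfloor$ samples are insufficient. That is, the threshold is*

$$
m^\star\sim\frac{\log\binom Nk}{\log\mathrm{SNR}} .
$$

*(ii) Suppose that $0\le\beta<2$ is fixed. Then $\lceil kR^{(2-\beta)/3+\varepsilon}\rceil$ samples are sufficient, and $\lfloor kR^{(2-\beta)/3-\varepsilon}\rfloor$ samples are insufficient.*

*Proof:* Propositions 4 and 5 give everything except sufficiency in (i). Extra samples can be ignored, so we may decrease $\varepsilon$ until $\limsup(1+\varepsilon)/\beta<1/2$. Choose

$$
g=\Big\lceil\sqrt{k(\beta\log\beta)^2\log R}\,\Big\rceil .
$$

Then $g=o(k)$, so the codebook is full-rate. Also, $g/((\beta\log\beta)^2\log R)\to\infty$.

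For $m=\lceil(1+\varepsilon)k/\beta\rceil$, we have $n/m=(1+o(1))\beta/(1+\varepsilon)$, so eventually $2<n/m\le\beta$. Together with (2), this shows that Theorem 1 eventually applies with $\varepsilon/2$ in place of $\varepsilon$. Since $B\le R$,

$$
\mathrm{SNR}\cdot B^{-(1+\varepsilon/2)n/m}\ge R^{\varepsilon/3}
$$

for large $N$. By (6), the error probability is at most $8N^2\exp(-R^{\varepsilon/3}/4)$, which tends to zero by (2). ∎

## IV. Discussion

*Comparison with the CS rule.* For pre-equalized full-rate signaling, $m\approx ck\log N$ is not the right latency on either side of the critical SNR. In the range of Theorem 2(i), it is too large by a factor of order $\beta\log N$. In the range of Theorem 2(ii), it is too small by a power of $N/k$.

*Rateless operation.* The codebook depends on $m$ only through the lower bound on $g$. Suppose that $\log R=o(k)$ and $g=\lceil\sqrt{k\log R}\rceil$. Then one codebook attains the threshold for every fixed $\beta>2$, and each receiver can stop at the time given by its own noise level. Gaussian rateless codes can be built from layers of good base codes [16]. Here the rateless property holds, to first order, without a base code.

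*Imperfect reciprocity.* Suppose that tone $j$ arrives with gain $1+\epsilon_j$. A partial geometric sum at frequency $y$ has modulus at most $\min(n,1/(2\|y\|))$, and there is at most one tone per sub-band. The gain errors therefore add at most $Cn\log n\cdot\max_j|\epsilon_j|$ to $\|\mathbf w\|_*$. Theorem 1 tolerates arbitrary gain errors of size $c\delta/\log n$.

*Scope.* The results require pre-equalization in both magnitude and phase, and the message is carried by the support alone. The codebook is full-rate, but it does not contain all $\binom Nk$ supports. The optimality is asymptotic and the constants are not optimized, so we make no claim about the small parameter values simulated in [1].

## V. Conclusion

We determined the asymptotic buffering latency of pre-equalized full-rate sparse OFDM in the two regimes of Theorem 2. Below the critical SNR $(N/k)^2$, the latency is set by frequency resolution. Above it, the earliest samples meet Shannon's limit to first order, and an explicit successive decoder attains this limit with fewer samples than tones. Our method stops near $m=\sqrt{k\log(N/k)}\log k$. Smaller values of $m$ appear to require arithmetic information, since for $m=1$ the minimum distance is a small sum of roots of unity in the sense of [17].

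## Appendix A: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1:* Put $M=\lceil2/\rho\rceil\le3/\rho$ and

$$
K_0(y)=\Big(\frac{\sin\pi My}{M\sin\pi y}\Big)^{2r}.
$$

Its degree is $r(M-1)\le2r/\rho$. For $|y|\le1/(\pi M\sqrt r)$, we have $K_0(y)\ge(1-1/(6r))^{2r}\ge2/3$. Hence $\int K_0\ge\rho/(8\sqrt r)$.

For $\rho\le|y|\le1/2$, we have $K_0(y)\le(4|y|/\rho)^{-2r}$. The integral of $(|y|/\rho)K_0$ over this range is thus at most $\rho16^{-r}$. Since $8\sqrt r\,16^{-r}\le e^{-r}$ for $r\ge2$, we can take $\kappa=K_0/\int K_0$. ∎

The prediction filter is built from the following polynomial. Let $\mathcal A=\{e(y):\|y\|\ge\alpha/2\}$.

**Lemma 2.** *There is a nonconstant real polynomial $A$ of degree at most $C\lambda\Lambda^2/\alpha$ such that*

*(i) $\|A\|_\infty\le Ce^{\lambda/2}$;*

*(ii) $|A|\le C$ and $|AA'|\le C\lambda\alpha\Lambda$ on $\mathcal A$;*

*(iii) $A(s)\ge ce^{a\lambda/2}$ for $0\le s\le1$.*

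*Proof:* In this proof, $\kappa$ is the kernel of Lemma 1 with $\rho=\eta\alpha/2$ and $r=\lceil\log(1/(\eta\alpha^2))\rceil$. Its degree $J$ is at most $C\Lambda/\alpha$, and its mass outside $[-\rho,\rho]$ is at most $\eta\alpha^2$.

Put $b_0=(1-\eta)\alpha$, and let $b$ be the convolution of $\kappa$ with the indicator of $[-b_0/2,b_0/2]$. Then $0\le b\le1$. Moreover, $b\le\eta\alpha$ for $\|y\|\ge\alpha/2$, and $b\ge1-\eta$ for $\|y\|\le(1-2\eta)\alpha/2$. The real polynomial

$$
\varphi(v)=b_0-\eta\alpha+2\sum_{l=1}^J\kappa_l\frac{\sin\pi lb_0}{\pi l}\,v^l
$$

satisfies $\mathrm{Re}\,\varphi(e(y))=b(y)-\eta\alpha$. Thus $\mathrm{Re}\,\varphi\le1$ on the circle and $\mathrm{Re}\,\varphi\le0$ on $\mathcal A$. Summing the moduli of the coefficients gives $\|\varphi\|_\infty\le C\Lambda$.

We first bound $\varphi$ from below on $[0,1)$. Put $x=1+\alpha-s$, and let $\Pi(s)$ be the Poisson integral at $s$ of the indicator of $\|y\|\le(1-2\eta)\alpha/2$. Then $\varphi(s)\ge(1-\eta)\Pi(s)-\eta\alpha$.

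The Poisson kernel decreases in $\|y\|$, so $\Pi(s)\ge(1-2\eta)\alpha$. It is at least $c/(1-s)$ for $\|y\|\le1-s$, so also $\Pi(s)\ge c\alpha/x$. For some $c_1>0$, we obtain

$$
\varphi(s)\ge\max\{a,\ c_1\alpha/x-\alpha\}.
$$

It follows that

$$
(1+\alpha-s)\,e^{\lambda\varphi(s)/2}\ge\frac{c_1}{4}e^{a\lambda/2},\qquad0\le s\le1. \tag{10}
$$

Indeed, this is immediate if $x\ge c_1/4$. Otherwise $\varphi(s)\ge\alpha+c_1\alpha/(2x)$, and we use $x\exp(c_1\lambda\alpha/(4x))\ge c_1\lambda\alpha/4\ge c_1/4$. The case $s=1$ follows by continuity.

We next bound the derivative. Since $\kappa$ is even, $v\varphi'(v)=\sum_{l\ge0}u_lv^l$ with

$$
u_l=\frac2\pi\kappa_l\sin\pi lb_0=\frac2\pi\int_{-1/2}^{1/2}\kappa(y)\sin\big(\pi l(b_0+2y)\big)\,dy .
$$

Here $u_0=0$, $|u_1|\le2\alpha$, and $u_l=0$ for $l>J$. For $l\ge2$,

$$
|u_l-2u_{l-1}+u_{l-2}|\le C\int_{-1/2}^{1/2}\kappa(y)(b_0+2|y|)^2dy\le C\alpha^2 .
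$$

Summing the coefficients of $(1-v)^2v\varphi'(v)$ gives

$$
|1-v|^2|\varphi'(v)|\le2\alpha+C(J+1)\alpha^2\le C\alpha\Lambda,\qquad|v|=1. \tag{11}
$$

Let $\exp_K$ be the Taylor polynomial of the exponential of degree $K$. Choose $K\le C\lambda\Lambda$ such that both $\exp_K(\xi)$ and $\exp_{K-1}(\xi)$ are within $1/2$ of $e^\xi$ for $|\xi|\le\lambda\|\varphi\|_\infty/2$. Define

$$
A(v)=(1+\alpha-v)\exp_K\big(\lambda\varphi(v)/2\big).
$$

Its degree is at most $KJ+1$, and (i) is immediate. Property (iii) follows from (10), because $e^\xi-1/2\ge e^\xi/2$ for $\xi\ge0$.

On $\mathcal A$, we have $|1+\alpha-v|\le2|1-v|$, and both Taylor polynomials have modulus at most $3/2$ at $\lambda\varphi(v)/2$. Therefore $|A|\le3|1-v|$ and $|A'|\le C(1+\lambda|1-v||\varphi'|)$. Now (11) and $\lambda\alpha\ge1$ give (ii). ∎

*Proof of Proposition 1:* Put $L=2\deg A$ and

$$
H(v)=A(v)^2+v^LA(1/v)^2 .
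$$

This is a real polynomial of degree exactly $L$, and both terms are nonnegative on the real line. We apply Lemma 2(iii) to the first term for $s\le1$ and to the second for $s\ge1$. With Lemma 2(i), this gives

$$
H(s)\ge ce^{a\lambda}\quad(s\ge0),\qquad\|H\|_\infty\le Ce^\lambda. \tag{12}
$$

Put $u=1-d$. Euler's integral states that

$$
\int_0^\infty\frac{s^{-u}}{s+\zeta}\,ds=\frac{\pi\zeta^{-u}}{\sin\pi u},\qquad\zeta\notin(-\infty,0].
$$

With $\zeta=1$, it shows that $\mu(ds)=\pi^{-1}\sin(\pi u)\,s^{-u}(1+s)^{-1}ds$ is a probability measure on $(0,\infty)$. Let $v=e^{-\mathrm i\theta}$ with $0<\theta<2\pi$. With $\zeta=-v=e^{\mathrm i(\pi-\theta)}$, it gives

$$
e^{\mathrm iu\theta}=e^{\mathrm i\pi u}\int\frac{1+s}{s-v}\,\mu(ds).
$$

Define

$$
P(v)=e^{\mathrm i\pi u}\int\frac{H(s)-H(v)}{s-v}\cdot\frac{1+s}{H(s)}\,\mu(ds),\qquad\gamma_d(\theta)=e^{-\mathrm id\theta}-vP(v). \tag{13}
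$$

The integrand is a polynomial in $v$ of degree less than $L$ whose coefficients are bounded functions of $s$. Hence $\gamma_d$ has the required form. Since $e^{-\mathrm id\theta}=ve^{\mathrm iu\theta}$, we have for $0<\theta<2\pi$

$$
\gamma_d(\theta)=H(v)\Phi(\theta),\qquad\Phi(\theta)=e^{\mathrm i\pi u}\,v\int\frac{1+s}{H(s)(s-v)}\,\mu(ds). \tag{14}
$$

(a) Replacing $\theta$ by $2\pi-\theta$ conjugates $v$. Since $H$ is real and $e(u)=e(-d)$, the claim follows from (14). It extends to the endpoints by continuity.

(b) We bound the integrand in (13) for $|v|=1$. If $|s-v|\ge1/L$, then $(1+s)/|s-v|\le3L$, and $|1-H(v)/H(s)|\le Ce^{(1-a)\lambda}$ by (12). Otherwise, the segment from $v$ to $s$ lies in $|z|\le1+1/L$. There $|H'(z)|\le(1+1/L)^L\|H'\|_\infty\le CLe^\lambda$. In both cases the integrand is at most $CLe^{(1-a)\lambda}$, and so is $\|P\|_\infty$. Two applications of Bernstein's inequality prove (b).

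(c) We have $|s-v|^2=(1-s)^2+s|1-v|^2$. For $s\notin[1/2,2]$, both $(1+s)/|s-v|$ and $(1+s)/|s-v|^2$ are at most 6. On $[1/2,2]$, the density of $\mu$ is bounded uniformly in $u$, and $|s-v|\ge c(|1-s|+|1-v|)$. Thus (12) gives

$$
|\Phi|\le Ce^{-a\lambda}\log\frac4{|1-v|},\qquad|\Phi'|\le\frac{Ce^{-a\lambda}}{|1-v|}.
$$

On $[\pi\alpha,2\pi-\pi\alpha]$, it follows that $\|\Phi\|_V\le C\Lambda e^{-a\lambda}$. By Lemma 2(ii), both $A(v)^2$ and $A(1/v)^2$ have $\|\cdot\|_V\le C\lambda\alpha\Lambda$ there. The norm $\|\cdot\|_V$ is submultiplicative, so $\gamma_{d,1}=A(v)^2\Phi$ and $\gamma_{d,2}=A(1/v)^2\Phi$ satisfy (c). ∎

## Appendix B: Proofs of Propositions 2 and 3

*Proof of Proposition 2:* Let $x$ be real and let $\nu_0$ be a nearest integer. Extend $x_\nu$ periodically, and represent the indices modulo $n$ so that $|\nu-\nu_0|\le n/2$. Then

$$
|Q(e(-x/n))|=\prod_\nu2\Big|\sin\frac{\pi(x-\nu-x_\nu)}n\Big| .
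$$

If all offsets are zero, then $Q=1-z^n$. In that case the product over $\nu\ne\nu_0$ equals

$$
\frac{|\sin\pi(x-\nu_0)|}{|\sin(\pi(x-\nu_0)/n)|}\in[2n/\pi,\ n].
$$

For $\nu\ne\nu_0$ and $0\le\xi\le1/4$, the distance from $x-\nu-\xi$ to $n\mathbb Z$ is at least $|\nu-\nu_0|/4$. The logarithmic derivative of the $\nu$-th factor with respect to its offset is therefore at most $4/|\nu-\nu_0|$ in modulus. Restoring the offsets changes the logarithm of the product over $\nu\neq\nu_0$ by at most

$$
\frac4{\log n}\sum_{\nu\ne\nu_0}\frac1{|\nu-\nu_0|}\le C .
$$

The remaining factor is comparable to $|x-\nu_0-x_{\nu_0}|/n$. Hence $|Q(e(-x/n))|$ lies between two constant multiples of $|x-\nu_0-x_{\nu_0}|$, which proves both claims. ∎

*Proof of Proposition 3:* Let $U=\bigcup_\nu[\nu/n,(\nu+x_\nu)/n]\subset\mathbb R/\mathbb Z$, and let $|U|$ be its measure. We have $\sum_\nu e(l\nu/n)=0$ for $1\le l\le m$, and $\prod_\nu(-e(\nu/n))=-1$. Therefore

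$$
p_l=2\pi\mathrm il\int_Ue(ly)\,dy,\qquad\chi=-e(|U|). \tag{15}
$$

Write $\tilde w_l=e(-lj/n)w_l$ and $E=E_1+E_2$, where

$$
E_1(z)=-\sum_{l=1}^m\frac{\tilde w_lz^l}{\max(l,\ell)},\qquad E_2(z)=\sum_{1\le l<\ell}\Big(1-\frac l\ell\Big)\frac{p_lz^l}l .
$$

The weights $1/\max(l,\ell)$ are decreasing, and the weights $l/\max(l,\ell)$ are increasing and at most one. Summation by parts gives $\|E_1\|_\infty\le\delta n/\ell\le1$ and $\|E_1'\|_\infty\le2\delta n$.

Put $\Psi(z)=\sum_{1\le l<\ell}(1-l/\ell)z^l$. Summation by parts also gives $|\Psi(e(y))|\le\min(n,1/(2\|y\|))$. The sum of $|\Psi|$ over any $n$ equispaced points of the circle is thus at most $Cn\log n$. By (15), for $|z|=1$,

$$
|E_2(z)|\le\frac{2\pi}n\int_0^{1/\log n}\sum_\nu\big|\Psi\big(z\,e((\nu+\xi)/n)\big)\big|\,d\xi\le C .
$$

The degree of $E_2$ is at most $\ell-1<\delta n$, so Bernstein's inequality gives $\|E_2'\|_\infty\le C\delta n$. This proves the first two bounds.

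For the third, let $\kappa$ be the kernel used in Algorithm 1, and define

$$
\psi(f)=2\int\kappa(y-y_0)\,\mathrm{Im}f(e(-y))\,dy .
$$

Step 3 computes $\hat\chi=-e^{\mathrm i\psi(\hat F)}$. By (15),

$$
2\,\mathrm{Im}F(e(-y))=-2\pi\sum_{0<|l|\le m}\int_Ue\big(l(y'-y)\big)\,dy' .
$$

Since $\kappa$ has unit mass and degree at most $m$, it follows that

$$
\psi(F)=2\pi|U|-2\pi\int_U\kappa(y'-y_0)\,dy' .
$$

By (4) and $12\le G\le g$, the set $U$ meets $(y_0-\rho,y_0+\rho)=(G/(6n),5G/(6n))$ in a null set. The last integral is therefore at most $e^{-r}\le\delta$.

Finally, $|E(e(-y))-E(1)|\le C\delta n\|y\|$. By Lemma 1, $\int\kappa(y-y_0)\|y\|\,dy\le y_0+2\rho\le2G/n$. Hence

$$
\psi(\hat F)=\psi(F)+\psi(E)=2\pi|U|+2\,\mathrm{Im}E(1)+O(\delta G).
$$

Together with (15), this proves the third bound. ∎

## Appendix C: Proof of Proposition 4

Here the tones are well separated, and a windowed matched filter suffices. Fix a smooth even function $W\ge0$ supported in $[-1,1]$, with $W\ge1$ on $[-1/2,1/2]$. In each active sub-band, choose the allowed subcarrier $t$ that maximizes

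$$
V(t)=\mathrm{Re}\sum_{l=1}^mW(l/m)\,y_l\,e(-lt/N).
$$

Let $t\ne t_j$ be a candidate in sub-band $j$, and put $f=(t-t_j)/N$. The difference $V(t_j)-V(t)$ has three parts.

First, tone $j$ contributes

$$
M(f)=\sum_{l=1}^mW(l/m)(1-\cos2\pi lf)\ge cm\min(1,m^2\|f\|^2)\ge cm^3/N^2 .
$$

Second, for every fixed $p\ge2$, Poisson summation gives

$$
\sum_{l=1}^mW(l/m)\cos2\pi ly=-\tfrac12W(0)+O_p\big(m(m\|y\|)^{-p}\big).
$$

The constant term cancels in the difference. A tone whose sub-band is at cyclic distance $i\ge1$ is at frequency distance at least $i/(2n)$ from both candidates. The other tones thus contribute $O_p(m(n/m)^p)$ in total. Since $m/n\ge R^\varepsilon/2$ and $M(f)\ge cm/R^2$, this is $o(M(f))$ when $p\varepsilon>2$.

Third, the noise contributes a centered real Gaussian variable of variance at most $C\sigma^2M(f)$.

The pairwise error probability is therefore at most $\exp(-cM(f)/\sigma^2)\le\exp(-cR^{3\varepsilon})$. There are at most $N$ candidates in total, so the union bound and (2) complete the proof. ∎

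## Appendix D: Proof of Proposition 5

We use the large sieve inequality in its dual form [18]. If the points $f_j\in\mathbb R/\mathbb Z$ are at mutual distance at least $1/k$, then

$$
\sum_{l=1}^m\Big|\sum_ja_je(lf_j)\Big|^2\le(m+k)\sum_j|a_j|^2. \tag{16}
$$

Fix $0<\eta<1$. Divide $\mathbb R/\mathbb Z$ into $k$ equal cells. Each contains at most $2R$ of the frequencies $t/N$. Call a cell *crowded* if it contains more than $R^\eta$ active tones.

There are at most $4^k$ vectors $(n_i)$ of cell occupancies. Each corresponds to at most $\prod_i(2eR/n_i)^{n_i}$ supports. Hence the number of supports with at least $\eta k$ tones in crowded cells is at most $(8e)^kR^{(1-\eta^2)k}$. These form a vanishing fraction of a full-rate codebook. After deleting them, the codebook is still full-rate and its average error probability still vanishes. Let $\Omega$ be uniform on what remains.

Divide each cell into $K$ equal arcs, where the integer $K\ge1$ is chosen below. Let $Z$ record the exact positions of the tones in crowded cells, and the number of tones in each arc of the other cells. Then $Z$ takes at most $4^k(2R)^{\eta k}K^k$ values.

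Move each tone $f_j$ in an uncrowded cell to the left endpoint $\bar f_j$ of its arc. The resulting noiseless signal is determined by $Z$. It differs from the true noiseless signal by

$$
u_l=2\pi\mathrm il\int_0^1\sum_j(f_j-\bar f_j)\,e\big(l(\bar f_j+s(f_j-\bar f_j))\big)\,ds .
$$

For each $s$, the intermediate points stay in their cells. Color the cells with three colors so that adjacent cells differ. This splits the points into at most $3R^\eta$ classes, each of which is $1/k$-separated. Since $|f_j-\bar f_j|\le1/(kK)$, the Cauchy–Schwarz inequality and (16) give

$$
\frac{\|\mathbf u\|_2^2}{\sigma^2}\le\mathcal E:=12\pi^2R^{\beta+\eta}\,\frac{m^2(m+k)}{k^2K^2}.
$$

The Gaussian capacity bound gives $I(\Omega;\mathbf y\mid Z)\le m\log(1+\mathcal E/m)$. The mutual information $I(\Omega;\mathbf y)$ exceeds this conditional information by at most the entropy of $Z$. By Fano's inequality,

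$$
(1-\eta-o(1))\,k\log R\le k\log K+m\log(1+\mathcal E/m). \tag{17}
$$

(a) We may assume $m\le k$. Take $K=1$, so that $\mathcal E/m\le24\pi^2R^{\beta+\eta}$. Then (17) gives $m\beta\ge(1-2\eta-o(1))k$. Since $\eta$ is arbitrary, (a) follows.

(b) Suppose that $m\le kR^{(2-\beta)/3-\varepsilon}$ along a subsequence, for some fixed $0<\varepsilon<(2-\beta)/3$. Take $\eta=\varepsilon/2$ and $K=\lceil R^{1-\varepsilon}\rceil$. Then

$$
m\log(1+\mathcal E/m)\le\mathcal E\le24\pi^2kR^{\eta-\varepsilon}=o(k).
$$

Dividing (17) by $k\log R$ gives $1-\varepsilon/2\le1-\varepsilon+o(1)$, a contradiction. ∎
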